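# A TRUST REGION METHOD FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS CAN DIVERGE IN $\ell_p$ NORMS, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the trust region method suggested by Peng, in which a variational inequality is solved exactly on a neighborhood of the current point. With Euclidean balls of fixed radius, it terminates on every solvable, continuous, monotone problem. We show that no other $\ell_p$ ball has this property in all dimensions. For each $p\in[1,\infty]$, $p\ne2$, we construct, in a dimension depending on $p$, a solvable problem with a smooth, Lipschitz, strictly monotone map, and a starting point from which the iterates tend to infinity. For $1<p<\infty$, $p\neq2$, the construction also applies to polynomially growing radii and to the proximal point algorithm with the metric resolvent. In $R^6$, divergence occurs for some norms arbitrarily close to the Euclidean norm.

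## 1. Introduction

Many equilibrium and optimization problems can be written as variational inequalities; see [4] for a survey. Given a closed convex set $X\subset R^n$ and a continuous map $F:R^n\to R^n$, the problem $VI(X,F)$ asks for $x^*\in X$ with

$$F(x^*)^T(y-x^*)\ge0,\quad\forall\,y\in X.\tag{1.1}$$

The problem is monotone if $(F(y)-F(x))^T(y-x)\ge0$ for all $x,y$.

Peng [7] reformulated (1.1) as an unconstrained minimization problem with good local properties. In Section 4 of that paper, he suggested solving the inequality repeatedly on a neighborhood of the current point. He did not fix the shape of the neighborhood, and he left the analysis open. For a norm $\|\cdot\|$, radii $\Delta_k>0$ and $x_0\in X$, the method is:

$$x_k\ \text{ solves }\ VI(X\cap S_k,F),\qquad S_k=\{x:\|x-x_{k-1}\|\le\Delta_k\}.\tag{1.2}$$

We say that it terminates if some $x_k$ solves (1.1).

For convex minimization, (1.2) is now called the ball-proximal point method. Its finite termination in the Euclidean norm is proved in [2]. For other norms, it is shown in [3] that a step may increase the distance to the solution. The objective still decreases, so the iterates are bounded whenever the solution set is nonempty and bounded. A linearized variant can fail on a nonsmooth convex function [8]. For monotone maps, (1.2) is a form of the proximal point algorithm, whose convergence in Hilbert space is classical [9]. The convergent Banach space versions in [5] and [6] change the resolvent or add a projection. We know of no earlier divergent example for the exact iteration on a solvable monotone problem in a finite dimensional, strictly convex space.

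We construct such examples for any prescribed radii satisfying

$$\inf_k\Delta_k>0,\qquad \Delta_k\le C(\Delta_1+\cdots+\Delta_k)^\beta\quad\text{for some }C>0,\ 0\le\beta<1.\tag{1.3}$$

This includes constant radii and $\Delta_k=k^a$ for every $a>0$. The examples exist in $\ell_p^n$ for every $1<p<\infty$, $p\neq2$, and all large $n$. They also exist in the $\ell_2$-sum of sufficiently many copies of any non-Euclidean space whose norm is $C^\infty$ away from the origin. Every subproblem has exactly one solution, and the distance of $x_k$ from the solution of (1.1) is at least a fixed fraction of the distance travelled.

Section 2 collects the tools and gives conditions under which (1.2) does terminate. In Section 3 we derive divergence from the existence of a certain closed curve on a sphere of the norm. Section 4 constructs this curve and proves the main theorem. The last section gives explicit examples, including $p=1$ and $p=\infty$ with a constant radius.

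## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. Periodic functions have period $2\pi$ unless stated otherwise. A bar denotes the mean over a period, and a dot denotes the derivative.

**Definition 2.1.** *A map $F:R^n\to R^n$ is called regular if it is $C^\infty$, $F$ and each of its derivatives are bounded, $F(0)=0$, and $d^T\nabla F(x)d>0$ for all $x$ and all $d\ne0$.*

A regular map is Lipschitz and strictly monotone. Hence $0$ is the only solution of $VI(R^n,F)$, and each subproblem (1.2) has exactly one solution. If $X=R^n$ and

$$\|x_k-x_{k-1}\|=\Delta_k,\qquad -F(x_k)^T(x_k-x_{k-1})=\Delta_k\|F(x_k)\|_*,\tag{2.1}$$

then $F(x_k)^T(x-x_k)\ge0$ on $S_k$, so this solution is $x_k$.

The following result is the extension theorem of Debrunner and Flor [1], combined with Zorn's lemma.

**Theorem 2.1.** *Let $K\subset R^n$ be nonempty, compact and convex. Every monotone map from a subset of $R^n$ into $K$ extends to a monotone map from $R^n$ into $K$.*

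A monotone map on $R^n$ is continuous almost everywhere [10, Chapter 12], so it is measurable.

The next theorem shows what a divergent example must avoid. Part (a) is the usual Fejér argument [2], [9]. For gradients, the decrease of the residual in (2.3) appears in [3].

**Theorem 2.2.** *Let $F$ be continuous and monotone, let (1.1) have a solution $x^*$, and let $\inf\Delta_k>0$. Then (1.2) terminates in each of the following cases:*

(a) *the norm comes from an inner product;*

(b) *$F$ is strongly monotone;*

(c) *the norm is strictly convex, and either $X$ is bounded or $n=2$;*

(d) *the norm is strictly convex, the solution set is bounded, and $\Delta_{k+1}\ge\lambda\Delta_k$ for all $k$ with a fixed $\lambda>1$.*

*Proof.* Since $x_{k-1}\in X\cap\operatorname{int}S_k$, the sum rule for normal cones gives a vector $w_k$ such that

$$(F(x_k)+w_k)^T(y-x_k)\ge0\quad\forall y\in X,\qquad w_k^Ts_k=\rho_k,\tag{2.2}$$

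where $s_k=(x_k-x_{k-1})/\Delta_k$ and $\rho_k=\|w_k\|_*$. Suppose that the method does not terminate. Then $\rho_k>0$ and $\|s_k\|=1$. Let $\mu\ge0$ be the modulus of monotonicity of $F$ in the norm $\|\cdot\|$. From (2.2),

$$\rho_{k+1}+\mu\Delta_{k+1}\le w_k^Ts_{k+1}\le\rho_k,\qquad w_k^T(x^*-x_k)\ge0.\tag{2.3}$$

This is impossible if $\mu>0$, which proves (b). In case (a), the last inequality gives $\|x_k-x^*\|^2\le\|x_{k-1}-x^*\|^2-\Delta_k^2$, again a contradiction. In any norm it gives

$$\|x^*-x_{k-1}\|\ge\Delta_k\quad\text{for every solution }x^*.\tag{2.4}$$

Now let the norm be strictly convex, and put $\rho=\lim\rho_k$. If $\rho>0$, then $\|s_k+s_{k+1}\|\ge1+\rho_{k+1}/\rho_k\to2$, and so

$$s_{k+1}-s_k\to0.\tag{2.5}$$

(c) The iterates cannot be bounded. Indeed, if $\rho=0$, a cluster point would solve (1.1), contrary to (2.4). If $\rho>0$, then (2.5) gives $\|x_{k+m}-x_k\|\ge\frac m2\inf\Delta_i$ for each $m$ and all large $k$. This settles the case of bounded $X$.

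For $n=2$, take $x^*=0$ and consider the norm $V(x)=\max_{\|s\|\le1}\det(x,s)$. Let $s$ attain $V(x_k)$. Then

$$(w_k^Tx_k)\det(s_k,s)=\rho_kV(x_k)-(w_k^Ts)\det(x_k,s_k)\ge0.$$

If $w_k^Tx_k<0$, we get $\det(s_k,s)\le0$. If $w_k^Tx_k=0$, strict convexity gives $s=\pm s_k$. In both cases $V(x_{k-1})\ge\det(x_k-\Delta_ks_k,s)\ge V(x_k)$. Thus the iterates are bounded, a contradiction.

(d) If $\rho>0$, then (2.3), (2.5) and the geometric growth of the radii give the contradiction

$$\|x^*-x_0\|\ge\sum_{i\le k}\Delta_i\,w_k^Ts_i/\rho_k=(1-o(1))\sum_{i\le k}\Delta_i .$$

Let $\rho=0$. By (2.4), $\|x_k\|\to\infty$. Fix $R>0$, and let $z_k$ be the point of the segment $[x^*,x_k]$ at distance $R$ from $x^*$. For $y\in X$ we have $F(y)^T(y-x^*)\ge0$ and $F(y)^T(y-x_k)\ge-\rho_k\|y-x_k\|$. Hence $\liminf F(y)^T(y-z_k)\ge0$. By Minty's lemma, every cluster point of $z_k$ solves (1.1). Since $R$ is arbitrary, the solution set is unbounded, a contradiction. $\square$

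## 3. Ascending Loops and Divergent Iterations

Fix $1<p<\infty$ and a norm on $R^N$ which is differentiable away from $0$. Put $P(x)=\|x\|^p/p$ and $J=\nabla P$. Then $J(x)^Tx=\|x\|^p$ and $\|J(x)\|_*=\|x\|^{p-1}$.

A *wave* is a periodic curve $s$ such that both $s$ and $w=J(s)$ are $C^\infty$. For a wave we define the symmetric function

$$Q_s(\theta,\psi)=(w(\theta)-w(\psi))^T\int_\theta^\psi s(u)\,du.\tag{3.1}$$

**Definition 3.1.** *A wave $s$ is an ascending loop if there are $\alpha,c>0$ such that, for all $\theta,\psi$:*

(i) *$\|s(\theta)\|$ does not depend on $\theta$;*

(ii) *$w(\theta)^T\bar s=-\alpha$;*

(iii) *$Q_s(\theta,\psi)\ge c\,d^4$, where $d$ is the distance from $\psi-\theta$ to $2\pi\mathbb Z$.*

We shall use $s$ as the direction of the step and $-w$ as the value of $F$. Each step goes against $F$. Nevertheless, by (ii), the displacement over a whole period makes an acute angle with $F$. This is impossible in the Euclidean norm.

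By (i), $w(\theta)^Ts(u)\le\|s\|^p$, with equality when $u=\theta$. Therefore

$$w(\theta)^Ts(u)=\|s\|^p+O((u-\theta)^2),\qquad\dot w(\theta)^Ts(\theta)=0.\tag{3.2}$$

We first show that it suffices to define the map near the intended iterates.

**Lemma 3.1.** *Given $0\neq v_\infty\in R^n$ and $c,C,\eta>0$, there is $\varepsilon_0>0$ with the following property. Let $1/\varepsilon_0\le t_1<t_2<\cdots$, and let $B_1,B_2,\ldots$ be disjoint Euclidean balls of radius $\eta$ with centers $x_1,x_2,\ldots$. Let $H$ be a map on their union which is affine on each ball, with a skew-symmetric linear part. Suppose that for $x\in B_k$, $\hat x\in B_j$ and $j>k$,*

$$|H(x)|\le C,\qquad H(x)^Tv_\infty\ge c,\qquad|x/t_k-v_\infty|\le\varepsilon_0,\tag{3.3}$$

$$(H(\hat x)-H(x))^T(\hat x-x)\ge c\,t_k^{-2}|\hat x-x|.\tag{3.4}$$

*Then there is a regular map $F$ with $F(x_k)=H(x_k)$ for all $k\ge1$.*

*Proof.* Choose a basis $l_1,\ldots,l_n$ with $l_i^Tv_\infty=1$, and put

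$$L(x)=\frac c{2n}\sum_{i=1}^n\tanh(l_i^Tx)\,l_i .$$

The map $L$ is regular, and $|L(x)^Tv_\infty|\le c/2$. If $\varepsilon_0$ is small, then $l_i^Tx_j\ge t_k/2$ for $j\ge k$. Consequently $|L(x_j)-L(x_k)|\le C'e^{-t_k}\le ct_k^{-2}$.

Let $B_0$ be the ball of radius $\eta$ about $0$. For small $\varepsilon_0$ it is disjoint from the other balls. Define $G=0$ on $B_0$ and $G=H-L(x_k)$ on $B_k$, $k\geq 1$. By (3.4) and skew-symmetry, $G$ is monotone on $\bigcup_{k\ge1}B_k$. For $x\in B_k$, $k\geq1$, and $y\in B_0$, (3.3) gives

$$G(x)^T(x-y)\ge t_k\big(c/2-C''\varepsilon_0\big)>0.$$

Here $C',C''$ depend only on $v_\infty,c,C,\eta$. Thus $G$ is bounded and monotone.

Extend $G$ to $R^n$ by Theorem 2.1. Convolve the extension with an even $C^\infty$ probability density supported in $B_0$. The result $\tilde G$ is monotone, and it is bounded together with each of its derivatives. Since $G$ is affine on each ball, $\tilde G=G$ at the centers. So $F=\tilde G+L$ has the required properties. $\square$

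In view of (2.5), the iteration must run through the loop more and more slowly. Slowing down destroys monotonicity. Condition (iii) keeps the loss small enough for one more variable to make up for it.

**Theorem 3.2.** *Suppose that $R^N$ has an ascending loop. Give $R^{N'}$, $N'\ge1$, any norm, and give $R^n=R^N\times R^{N'}$ the norm $\|(y,z)\|=(\|y\|^p+\|z\|^p)^{1/p}$. Let the radii satisfy (1.3). Then there are a regular map $F$, a point $x_0$ and $c>0$ such that the iterates (1.2), with $X=R^n$, satisfy*

$$\|x_k\|\ge c(\Delta_1+\cdots+\Delta_k),\qquad k\ge1.\tag{3.5}$$

*Proof.* The construction depends on a large number $t_0$. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $t_0$ or on the indices. The symbol $o(1)$ denotes a quantity that tends to $0$ uniformly as $t_0\to\infty$.

*Step 1: the iterates.* Choose $b,b^*\in R^{N'}$ with $\|b\|=\|b^*\|_*=b^Tb^*=1$, and $\epsilon>0$ with $\epsilon^p<\alpha$. For $\theta\ge1$ put

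$$g(\theta)=\epsilon^{p-1}+\theta^{-1/4},\qquad v(\theta)=\big(s(\theta),\,g(\theta)^{1/(p-1)}b\big),\qquad v^*(\theta)=\big(w(\theta),\,g(\theta)b^*\big).$$

Then $v^Tv^*=\|v\|\,\|v^*\|_*$, and both norms lie between positive constants.

Let $\nu=3/(1-\beta)$. We use the time $t=\theta^\nu$ and write $r(\theta)=dt/d\theta=\nu\theta^{\nu-1}$. By the intermediate value theorem, we can choose $t_0<t_1<\cdots$ so that, with $\theta_k=t_k^{1/\nu}$ and $h_k=t_k-t_{k-1}$,

$$h_k\|v(\theta_k)\|=\Delta_k.\tag{3.6}$$

By (1.3), there is a constant $h>0$ such that

$$h\le h_k\le Ct_k^\beta.\tag{3.7}$$

The estimates below use only this property of the $t_k$. For large $t_0$ it gives $t_{k-1}\ge t_k/2$, and hence

$$\theta_k-\theta_{k-1}\le h_k/r(\theta_{k-1})\le C\theta_k^{-2}.$$

Put $v_\infty=(\bar s,\epsilon b)$ and define

$$x_0=t_0v_\infty,\qquad x_k=(y_k,z_k)=x_{k-1}+h_kv(\theta_k).$$

Comparing a sum with an integral, we obtain for $0\le k<j$

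$$y_j-y_k=\int_{\theta_k}^{\theta_j}r(u)s(u)\,du+O\big((t_j-t_k)\theta_k^{-2}\big).\tag{3.8}$$

We shall find a regular map with $F(x_k)=-v^*(\theta_k)$ for $k\geq1$. Then (2.1) holds, so the $x_k$ are the iterates of the method.

*Step 2: pairs of iterates.* Fix $1\le k<j$ and abbreviate

$$\theta=\theta_k,\quad\psi=\theta_j,\quad\tau=\psi-\theta,\quad\tau_1=\min(\tau,1),\quad\delta=\tau/\psi,$$

$$T=t_j-t_k,\quad Y=y_j-y_k,\quad W=w(\theta)-w(\psi),\quad\Gamma=g(\theta)-g(\psi).$$

Since $\theta=(1-\delta)\psi$, we have

$$r(\theta)\tau\le T,\qquad r(\psi)\tau\le\nu T,\qquad\Gamma\ge\tfrac14\theta^{-1/4}\delta\ge\tfrac18\theta^{-5/4}\tau_1.\tag{3.9}$$

In particular,

$$\tau_1T\theta^{-2}=o(1)\,\Gamma T.\tag{3.10}$$

We claim that

$$W^TY\ge-o(1)\,\Gamma T.\tag{3.11}$$

Since $|W|\le C\tau_1$, (3.8) and (3.10) reduce the claim to the same bound for $I=W^T\int_\theta^\psi rs$. Put $K(u)=W^T\int_\theta^us$. Integration by parts, condition (iii) and the inequality $r(\psi)-r(\theta)\le(\nu-1)\delta\,r(\psi)$ give

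$$I=r(\psi)Q_s(\theta,\psi)-\int_\theta^\psi\dot rK\ \ge\ r(\psi)\Big(c\,d^4-C\delta\max_{[\theta,\psi]}|K|\Big).$$

If $\tau\le1$, then $d=\tau$ and $\delta\le\tau/\theta$. Moreover, $|K|\le C\tau^3$ by (3.2). Hence $I\ge0$ for large $t_0$.

If $\tau>1$, we use $W^T\bar s=0$, which follows from (ii). The integrals of $s-\bar s$ are bounded and $|W|\le Cd$, so $|K|\le Cd$. Minimizing over $d\ge0$ and using (3.9), we get

$$I\ge-Cr(\psi)\delta^{4/3}\ge-CT\delta\,\frac{\delta^{1/3}}{\tau}\ge-CT\delta\,\theta^{-1/3}\ge-C\theta^{-1/12}\,\Gamma T.$$

This proves (3.11).

*Step 3: balls about the iterates.* Define the skew-symmetric matrix

$$A(u)=\frac{\dot w(u)s(u)^T-s(u)\dot w(u)^T}{r(u)\,|s(u)|^2},\qquad A_k=A(\theta_k).$$

By (3.2), $As=\dot w/r$. Also $|A|+|\dot A|\le C/r$. Fix $0<\eta\le1$ with $4\eta|b^*|\le\epsilon h$. On the ball $B_k$ of radius $\eta$ about $x_k$, set

$$H(y,z)=-\big(w(\theta_k)+A_k(y-y_k),\ g(\theta_k)b^*\big).$$

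Let $x=(y_k+\xi,z)\in B_k$ and $\hat x=(y_j+\hat\xi,\hat z)\in B_j$. Then

$$(\hat z-z)^Tb^*\ge\epsilon T-2\eta|b^*|\ge\epsilon T/2,$$

so the balls are disjoint. Expanding and using skew-symmetry, we find

$$(H(\hat x)-H(x))^T(\hat x-x)=\Gamma\,(\hat z-z)^Tb^*+W^TY+\mathcal E,\tag{3.12}$$

where

$$\mathcal E=\hat\xi^T(W+A_jY)-\xi^T(W+A_kY)+\hat\xi^T(A_k-A_j)\xi .$$

Let $\tau\le1$ and $l\in\{k,j\}$. Then $Y=Ts(\theta_l)+O(T\tau)$ and $T=r(\theta_l)\tau(1+O(\tau))$. Hence

$$A_lY=\tau\dot w(\theta_l)+O(\tau^2)=-W+O(\tau^2).$$

Also $|A_k-A_j|\le C\tau/r(\theta)$. Since $\tau\le T/r(\theta)$ and $T\ge h$, it follows that $|\mathcal E|\le C\tau T/r(\theta)$.

If $\tau>1$, then $T\ge r(\theta)$, and $|\mathcal E|\le C(1+T/r(\theta))\le CT/r(\theta)$.

As $\nu\ge3$, in both cases $|\mathcal E|\le C\tau_1T\theta^{-2}$. By (3.10) and (3.11), the right side of (3.12) is at least $\epsilon\Gamma T/4$ for large $t_0$.

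Now $|\hat x-x|\le CT$. The inequality $T\ge h$ implies $\tau_1\ge c\theta^{1-\nu}$, so (3.9) gives $\Gamma\ge ct_k^{-2}$. Thus (3.4) holds.

*Step 4: the extension.* The map $H$ is bounded, and

$$H(x)^Tv_\infty=\alpha-\epsilon^p+o(1).$$

Integration by parts gives $\int_{\theta_0}^{\theta_k}r(s-\bar s)=O(r(\theta_k))=o(1)t_k$. Hence $y_k/t_k=\bar s+o(1)$ by (3.8). Since $g(\theta_i)=\epsilon^{p-1}+o(1)$, we also have $z_k/t_k=\epsilon b+o(1)$.

So (3.3) holds for large $t_0$, and Lemma 3.1 provides $F$. Finally, $\|x_k\|\ge ct_k$, which together with (3.6) gives (3.5). $\square$

## 4. Application to $\ell_p$ Trust Regions

To construct an ascending loop, we first satisfy (ii) and (iii) on average. For a wave $\sigma$, with $\omega=J(\sigma)$, let $q_\sigma(\tau)$ be the mean over $\theta$ of $Q_\sigma(\theta,\theta+\tau)$.

**Lemma 4.1.** (a) *Replacing $\sigma(\theta)$ by $\sigma(-\theta)$ changes the sign of $q_\sigma$ and preserves $\bar\omega^T\bar\sigma$.*

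(b) *If $\sigma$ is a trigonometric polynomial of degree at most $2$, with first harmonic $\sigma_{(1)}$, then*

$$q_\sigma(\tau)=\kappa(1-\cos\tau)^2,\qquad\kappa=\overline{\omega^T\dot\sigma_{(1)}}.\tag{4.1}$$

*Proof.* Let $\gamma(u)$ be the mean of $\omega(\theta)^T\sigma(\theta+u)$. By (3.1),

$$q_\sigma(\tau)=\int_0^\tau(\gamma(u)-\gamma(-u))\,du.$$

Reversal replaces $\gamma(u)$ by $\gamma(-u)$, which proves (a). In (b), the odd part of $\gamma$ is $\kappa\sin u+\kappa'\sin2u$. The number $\dot\gamma(0)$ is the mean of the derivative of $P(\sigma)$, so it is zero. Thus $\kappa'=-\kappa/2$, and integration gives (4.1). $\square$

The use of two harmonics to obtain a directed effect from a nonlinearity is familiar in physics as harmonic mixing.

Let $E$ be a finite dimensional space whose norm is $C^\infty$ away from $0$. We denote by $\ell_p^m(E)$ the space $E^m$ with the norm $(\sum_i\|x_i\|^p)^{1/p}$. On this space $J$ acts block by block. For $E=R$ we obtain $\ell_p^m$.

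**Lemma 4.2.** *Let $1<p<\infty$, and suppose that $p\ne2$ or that the norm of $E$ does not come from an inner product. Then $\ell_p^{3M}(E)$ has an ascending loop for all large $M$.*

*Proof.* By assumption, $P$ is not a quadratic form on $E$.

*Step 1: a wave with $\bar\omega^T\bar\sigma<0$.* The map $J$ is odd, continuous and nonlinear, so it is not additive. Hence there are $a_1,a_2,a_3\in E$ with $\sum a_i=0$ and $y=\sum J(a_i)\ne0$. After replacing each $a_i$ by $a_i-\epsilon y$ with a small $\epsilon>0$, we have

$$\Big(\sum J(a_i)\Big)^T\sum a_i<0.$$

Let $\chi$ be the periodic function which equals $\exp(-1/(\theta(1-\theta)))$ on $(0,1)$ and vanishes on $[1,2\pi]$. Put $\sigma_1(\theta)=\sum_{i=1}^3\chi(\theta-i)a_i$. Then

$$\omega_1(\theta)=J(\sigma_1(\theta))=\sum_{i=1}^3\chi(\theta-i)^{p-1}J(a_i)$$

is $C^\infty$, and $\bar\omega_1^T\bar\sigma_1<0$.

*Step 2: a wave with $\kappa>0$.* There are $a\ne0$ and $e$ in $E$ such that the third derivative $P_3$ of $P$ at $a$ in the direction $e$ is nonzero. Otherwise the even, homogeneous function $P$ would be a quadratic form.

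Put $\sigma_2=a+\epsilon f e$, where $f=\cos\theta+\sin2\theta$. The mean of $f\sin\theta$ is $0$, and the mean of $f^2\sin\theta$ is $1/2$. Taylor's formula in (4.1) therefore gives

$$\kappa=-\tfrac14P_3\epsilon^3+O(\epsilon^4).$$

Choose a small $\epsilon$ of the sign which makes $\kappa>0$.

Now consider the wave

$$\sigma(\theta)=\big(\lambda\sigma_1(\theta),\ \lambda\sigma_1(-\theta),\ \sigma_2(\theta)\big)\in\ell_p^3(E).$$

By Lemma 4.1(a), the first two blocks cancel in $q_\sigma$ and add in $\bar\omega^T\bar\sigma$. For large $\lambda$ we get

$$q_\sigma(\tau)=\kappa(1-\cos\tau)^2,\qquad\bar\omega^T\bar\sigma<0.\tag{4.2}$$

*Step 3: from averages to pointwise conditions.* Subtract their means from the function $P(\sigma)$ and from the components of $\omega$. Let $\Phi$ be a vector function whose components form a basis of the span of the resulting functions. Since $\bar\Phi=0$, the components of $\dot\Phi$ are linearly independent. Define

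$$\Lambda_M(\theta,\zeta)=\frac1M\sum_{i=1}^M\Phi\big(\theta^{(i)}+\zeta^T\dot\Phi(\theta^{(i)})\big),\qquad\theta^{(i)}=\theta+\frac{2\pi i}M.$$

These are Riemann sums. As $M\to\infty$, they converge with all derivatives, uniformly for $|\zeta|\le1$, to a function $\Lambda(\zeta)$ that does not depend on $\theta$. We have $\Lambda(0)=0$, and $\nabla\Lambda(0)=\overline{\dot\Phi\dot\Phi^T}$ is nonsingular.

For large $M$, the implicit function theorem gives a unique solution $\zeta_M(\theta)$ of $\Lambda_M(\theta,\zeta)=0$ in a fixed small ball about $0$. It is smooth, has period $2\pi/M$, and tends to $0$ with all derivatives. Put

$$\sigma_M(\theta)=\sigma\big(\theta+\zeta_M(\theta)^T\dot\Phi(\theta)\big),\qquad s(\theta)=M^{-1/p}\big(\sigma_M(\theta^{(1)}),\ldots,\sigma_M(\theta^{(M)})\big).$$

Then $s$ is a wave in $\ell_p^{3M}(E)$, and $\sigma_M\to\sigma$, $J(\sigma_M)\to\omega$ with all derivatives. The equation $\Lambda_M=0$ gives

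$$P(s(\theta))=\overline{P(\sigma)},\qquad J(s(\theta))^T\bar s=\bar\omega^T\bar\sigma_M.$$

So (i) holds, and (ii) holds for large $M$ by (4.2).

For (iii), consider

$$R_M(\theta,\tau)=Q_s\big(\theta-\tfrac\tau2,\theta+\tfrac\tau2\big)=\frac1M\sum_{i=1}^MQ_{\sigma_M}\big(\theta^{(i)}-\tfrac\tau2,\theta^{(i)}+\tfrac\tau2\big).$$

This function converges to $q_\sigma(\tau)$ with all derivatives, uniformly in $\theta$ and $|\tau|\le\pi$. It is even in $\tau$. It is also $O(|\tau|^3)$ by (3.2), which uses only (i). Hence its $\tau$-derivatives of orders $0$ to $3$ vanish at $\tau=0$, as do those of $q_\sigma$. Taylor's formula gives

$$|R_M(\theta,\tau)-\kappa(1-\cos\tau)^2|\le\epsilon_M\tau^4,\qquad|\tau|\le\pi,$$

with $\epsilon_M\to0$. This proves (iii) for $|\psi-\theta|\le\pi$ and large $M$. By (ii), $Q_s$ is periodic in each variable, so (iii) holds everywhere. $\square$

We can now state the main result.

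**Theorem 4.3.** *Let $1<p<\infty$, let the norm of $E$ be $C^\infty$ away from $0$, and let the radii satisfy (1.3). Consider (1.2) in the norm of $\ell_p^m(E)$.*

(a) *If $p=2$ and the norm of $E$ comes from an inner product, the method terminates on every solvable, continuous, monotone problem, for every $m$.*

(b) *In every other case there is $m_0=m_0(p,E)$ with the following property. For each $m\ge m_0$, there are a regular map $F$ and a starting point for which the iterates, with $X$ the whole space, satisfy (3.5).*

*Proof.* Part (a) is Theorem 2.2(a). For (b), take $M$ from Lemma 4.2, put $m_0=3M+1$, and apply Theorem 3.2 to $\ell_p^{3M}(E)\times\ell_p^{m-3M}(E)$. $\square$

For $\ell_p$ balls with $1<p<\infty$, $p\neq2$, polynomial growth of the radii is therefore not enough to guarantee termination on regular problems. By Theorem 2.2(d), any geometric growth is enough.

**Corollary 4.4.** *In case (b), let $m\geq m_0$ and let $\mathcal J=\nabla(\frac12\|\cdot\|^2)$ be the normalized duality map. There are a regular map $F$ and a point $x_0$ for which the proximal point iterates*

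$$F(x_k)+\mathcal J(x_k-x_{k-1})=0\tag{4.3}$$

*are uniquely determined and satisfy $\|x_k\|\ge ck$ for some $c>0$.*

*Proof.* In the proof of Theorem 3.2, take $\beta=0$ and replace (3.6) by $h_k\|v(\theta_k)\|=\|v^*(\theta_k)\|_*$. Then (3.7) still holds, and $\mathcal J(x_k-x_{k-1})=v^*(\theta_k)=-F(x_k)$. Uniqueness follows from the strict monotonicity of $F$. $\square$

## 5. Explicit Examples

The first two examples use the scalar function

$$\sigma(\theta)=-\lambda+\cos\theta+\cos2\theta+\sin2\theta,\qquad\lambda>0.$$

Direct calculation gives

$$\bar\sigma=-\lambda,\qquad\overline{\sigma^3}=\tfrac34-\tfrac92\lambda-\lambda^3,\qquad\overline{\sigma\sin\theta}=0,\qquad\overline{\sigma^3\sin\theta}=-\tfrac32\lambda.\tag{5.1}$$

**Example 1: the $\ell_4$ norm in $R^{10}$.** Take $p=4$, $\lambda=1/10$ and

$$s(\theta)=\big(\sigma(\theta+2\pi i/9)\big)_{i=1}^9.$$

The functions $\sigma^4$, $\sigma^3$ and $Q_\sigma(\theta,\theta+\tau)$ are trigonometric polynomials in $\theta$ of degree at most $8$. Their averages over the nine shifts therefore equal their means. Thus $\|s\|_4$ is constant, and (4.1) and (5.1) give

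$$w(\theta)^T\bar s=9\,\bar\sigma\,\overline{\sigma^3}<0,\qquad Q_s(\theta,\theta+\tau)=\tfrac{27}{20}(1-\cos\tau)^2.$$

So $s$ is an ascending loop, and Theorem 3.2 applies in $\ell_4^{10}$.

In this example the constraint $\|x-x_{k-1}\|_4^4\le\Delta_k^4$ is a convex polynomial inequality. At $x_k$ its gradient is nonzero and its multiplier is positive, while $\nabla F$ is positive definite. Hence every subproblem satisfies all the hypotheses of [7, Theorem 3.3], and its merit function has a positive definite Hessian at the solution. The outer iteration diverges nevertheless.

**Example 2: nearly Euclidean norms in $R^6$.** Identify $R^5$ with the trigonometric polynomials of degree at most $2$, with inner product $\overline{f_1f_2}$. For $\epsilon>0$ use the norm

$$\|f\|=\Big(\big(\overline{f^2}\big)^2+\epsilon\,\overline{f^4}\Big)^{1/4}.$$

Take $p=2$ and $s(\theta)=\sigma(\cdot+\theta)$. Then

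$$w(\theta)^Tf=\|\sigma\|^{-2}\,\overline{\omega(\cdot+\theta)f},\qquad\text{where }\ \omega=\overline{\sigma^2}\,\sigma+\epsilon\sigma^3.$$

The norm is invariant under shifts, so (i) holds and $Q_s(\theta,\theta+\tau)=q_s(\tau)$. By (4.1) and (5.1), $\kappa=\frac32\epsilon\lambda\|\sigma\|^{-2}>0$, which gives (iii). Finally, $w(\theta)^T\bar s=-\lambda\bar\omega\|\sigma\|^{-2}$ and $\bar\omega=\frac34\epsilon+O(\lambda)$, so (ii) holds for small $\lambda$.

Theorem 3.2 now gives divergence for a strictly convex norm on $R^6$ which is within a factor $1+O(\epsilon)$ of the Euclidean norm.

**Example 3: the $\ell_1$ and $\ell_\infty$ norms in $R^6$, with $\Delta_k=1$.** Let $e_0,\ldots,e_4,e_*$ be the coordinate vectors. Put $(\gamma_0,\ldots,\gamma_4)=(1,1,-1,-1,-1)$. The indices of $e_i$ and $\gamma_i$ are read modulo $5$, so that $\gamma_{l+1}=\gamma_{-l}$. Define vectors as in Table 1.

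Table 1

| Norm | $s_k$ | $w_k$ | $b$ |
|---|---|---|---|
| $\ell_1$ | $e_k$ | $\sum_{i=0}^4\gamma_{i-k}e_i$ | $\sum_{i=0}^4e_i$ |
| $\ell_\infty$ | $e_*+\sum_{i=0}^4\gamma_{k-i}e_i$ | $e_k$ | $e_*$ |

In both cases,

$$\|s_k\|=\|w_k\|_*=\|b\|_*=b^Ts_k=1,\qquad w_k^Ts_j=\gamma_{j-k}.$$

The circulant matrix $(\gamma_{j-k})$ has eigenvalues $-1$ and $2(1+\zeta)$, where $\zeta^5=1\ne\zeta$. Thus $s_0,\ldots,s_4,e_*$ is a basis. Define $A$ by $As_k=w_k-w_{k-1}$ and $Ae_*=0$. Then $s_j^TAs_k=\gamma_{j-k}-\gamma_{k-j}$ and $e_*^TA=0$, so $A$ is skew-symmetric.

Put $v_\infty=\frac15\sum_{i=0}^4s_i$, $t_k=t_0+k$, $x_0=t_0v_\infty$ and $x_k=x_{k-1}+s_k$. On the ball $B_k$ of radius $1/10$ about $x_k$, define

$$H(x)=-w_0-A(x-x_0)-b/t_k.$$

The values $H(x_k)=-w_k-b/t_k$ satisfy (2.1), and $H$ is bounded. Since $Av_\infty=0$, we have $H(x)^Tv_\infty=\frac15-1/t_k$. Also $x_k=t_kv_\infty+O(1)$. For $x\in B_k$, $\hat x\in B_j$ and $j>k$,

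$$(H(\hat x)-H(x))^T(\hat x-x)=\Big(\frac1{t_k}-\frac1{t_j}\Big)b^T(\hat x-x)\ge\frac{j-k}{4t_k^2}\ge c\,t_k^{-2}|\hat x-x|.$$

For large $t_0$, Lemma 3.1 gives a regular map whose iterates tend to infinity. Any other constant radius is obtained by scaling.

Together with Theorem 4.3, this settles all $1\le p\le\infty$: *with $\ell_p$ balls of a fixed radius, the method (1.2) terminates on all solvable, continuous, monotone problems in all dimensions if and only if $p=2$.*

In our examples the map and the starting point depend on the prescribed radii, and we do not prove divergence from an open set of starting points. For strictly convex norms, Theorem 2.2(c) excludes failure in the plane, while Example 2 shows that it occurs in dimension $6$. Dimensions $3$, $4$ and $5$ are not decided here.
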